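\documentclass[a4paper]{article}
\usepackage{times,a4wide,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{A Short Proof of the Performance Bound for Gain-scheduled
Leader-follower Tracking in Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cheng and Ugrinovskii on
gain-scheduled tracking for parameter varying agents with norm-bounded
coupling. The theorem bounds the worst-case quadratic cost when linear matrix
inequalities hold at a grid of design points and the parameter varies slowly
enough. We evaluate each inequality on one explicit vector, average the
results, and integrate along the trajectory. No Riccati inequality,
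interpolation of multipliers or smoothing is needed. As in the original
argument, a graph constant $\sigma$ must be positive. An example shows that
this can fail for the original node weights, and that the bound can then fail
too. A classical choice of weights makes $\sigma$ positive on every
communication graph having a spanning tree with a pinned root.
\end{abstract}

\section{Introduction}

In leader-follower tracking, a group of agents uses relative state
measurements to follow one designated agent. The task is harder when the
agents, including the leader, act on one another physically, and when their
dynamics depend on a parameter that changes in time. Gain scheduling deals with
the parameter by designing controllers at finitely many operating points and
interpolating between them. Interpolation rules that preserve stability or
robust performance were developed in \cite{SR,YUP}, and were adapted to
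networks in \cite{U}.

Building on the fixed parameter design of \cite{CUW}, Cheng and Ugrinovskii
\cite{CU} treated uncertain coupling and parameter variation together. Their
main result, \cite[Theorem~2]{CU}, starts from solutions of linear matrix
inequalities (LMIs) at the design points. Under a bound on the rate of the
parameter, it gives an explicit bound on the cost of the interpolated protocol.

The original proof, which is the only one known to us, has an algebraic part
and an analytic part. The algebraic part, like the construction in \cite{U},
passes to a second family of LMIs and interpolates their multipliers. These
LMIs are then converted to Riccati inequalities, and a square is completed for
each coupling term. The analytic part smooths the Lyapunov matrix by a result
of \cite{SR}, estimates the resulting errors, and removes them by a limit.

The contribution of this paper is a proof that needs none of these steps. Its
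main observation is that the design LMIs, evaluated on a vector built from the
transposed uncertainties, say that certain points lie in a half-space. This
half-space depends neither on the design point nor on its multipliers.
Interpolation therefore keeps the points inside it, which is exactly the
estimate needed for the Lyapunov function.

Several ingredients are known. The Lyapunov function and the two estimates of
the control term come from \cite{CU}; see also \cite{CUW}. Convexity in the
inverse Lyapunov matrix is standard \cite{BEFB}, and the use of transposed
uncertainties is in the spirit of duality for linear differential inclusions
\cite{GTHL}. Lyapunov matrices that are only Lipschitz in the parameter are
used, for example, in \cite{LH,XJ}.

One hypothesis has to be made explicit. The gains in \cite{CU} involve a graph
constant $\sigma$, which is asserted there to be positive on the basis of
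\cite{ZLQ}. Flaws in constructions of this kind were pointed out in
\cite{ZLQL}, and we show that without $\sigma>0$ the printed theorem is false.
We prove the bound, with the original gains, rate condition and constant, for
all positive node weights with $\sigma>0$. Such weights exist for every graph
allowed in \cite{CU}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:main}
contains the theorem and its proof. The example concerning $\sigma$ is in
Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Interconnection and communication graphs}

Node $0$ is the leader and nodes $1,\ldots,N$ are the followers. They are
joined by two directed graphs without self-loops. In the interconnection graph,
$N_i^\varphi$ is the set of nodes acting physically on node $i$, and
$S_i^\varphi=N_i^\varphi\setminus\{0\}$. In the communication graph, $S_i^c$ is
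the set of followers observed by follower $i$. We put $g_i=1$ if follower $i$
observes the leader, and call it pinned; otherwise $g_i=0$. The pinned
Laplacian $H\in\Re^{N\times N}$, written $\mathcal L_0^c+G$ in \cite{CU}, is
given by
\begin{equation}\label{H}
(Hy)_i=\sum_{j\in S_i^c}(y_i-y_j)+g_iy_i .
\end{equation}

\begin{assumption}\label{tree}
The communication graph of the followers has a directed spanning tree with a
pinned root.
\end{assumption}

\subsection{Notation}

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or the induced
matrix norm, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the vector
of ones. The sum $\sum_i$ runs over the followers. Vectors $y_1,\ldots,y_N$ are
stacked into a vector $y$.

Given weights $\vartheta_1,\ldots,\vartheta_N>0$, let
$\Theta=\diag\{\vartheta\}$ and
\begin{equation}\label{sigma}
\sigma=\tfrac12\lambda_{\min}(\Theta^{-1}H+H'\Theta^{-1}),\qquad
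\hat\lambda=\lambda_{\max}(H'\Theta^{-2}H).
\end{equation}
The weights in \cite{CU} are $\vartheta=H^{-1}\mathbf 1$.
Assumption~\ref{tree} will be used only to construct weights, in
Section~\ref{sec:weights}.

\subsection{Problem formulation}

The agents obey
\begin{equation}\label{plant}
\dot x_i=A(\rho(t))x_i+B_1u_i
+B_2\sum_{j\in N_i^\varphi}\Delta_{ij}(t)C_{ij}(x_j-x_i),
\qquad i=0,\ldots,N,
\end{equation}
with $x_i\in\Re^n$, $u_i\in\Re^p$ and $u_0\equiv0$. The parameter $\rho(t)$ is
continuous and takes values in $\Gamma=[\rho_{\min},\rho_{\max}]$, on which
$A(\cdot)$ is continuous. The matrices $B_1,B_2,C_{ij}$ are constant. The
uncertainty class $\Xi$ consists of all families of measurable matrix functions
with $\|\Delta_{ij}(t)\|\le1$ for all $t$.

By subtraction, the tracking errors $e_i=x_0-x_i$ satisfy
\begin{equation}\label{error}
\dot e_i=f_i(t,e)-B_1u_i,
\end{equation}
where $f_i(t,\cdot)$ is the linear map
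\begin{equation}\label{f}
f_i(t,y)=A(\rho(t))y_i-B_2\Big(
\sum_{j\in N_i^\varphi}\Delta_{ij}C_{ij}y_i
-\sum_{j\in S_i^\varphi}\Delta_{ij}C_{ij}y_j
+\sum_{k\in N_0^\varphi}\Delta_{0k}C_{0k}y_k\Big).
\end{equation}
For given $Q=Q'>0$ and $R=R'>0$, the cost is
\[
\mathcal J(u)=\int_0^\infty\sum_i\big(e_i'Qe_i+u_i'Ru_i\big)\,dt .
\]

\begin{problem}\label{prob}
Choose continuous gains $K_i(\cdot)$ on $\Gamma$ so that, for every initial
state, $\sup_\Xi\mathcal J(u)$ is finite under the protocol
\begin{equation}\label{protocol}
u_i=-K_i(\rho(t))\Big(\sum_{j\in S_i^c}(x_j-x_i)+g_i(x_0-x_i)\Big)
=-K_i(\rho(t))\sum_{j=1}^N H_{ij}e_j .
\end{equation}
\end{problem}

The closed loop is linear with bounded measurable coefficients. Its solutions
therefore exist for all $t\ge0$ and are locally absolutely continuous.

\section{The Main Results}\label{sec:main}

We first recall the design conditions of \cite{CU} and extract one scalar
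inequality from them. The performance bound is then deduced from this
inequality.

\subsection{Conditions at a fixed design point}

Let $\bar Q=(\sigma^2/\hat\lambda)Q$. Fix a design point $\rho_s\in\Gamma$ and a
radius $\beta_s>0$. The unknowns at this point are a matrix $Y_s=Y_s'>0$ and
positive multipliers $\pi_i,\nu_{ij},\mu_{ij},\mu_{0k}$, whose dependence on $s$
is not displayed. For each follower $i$, put
\begin{align*}
Z_i={}&A(\rho_s)Y_s+Y_sA(\rho_s)'-B_1R^{-1}B_1'+\frac{\beta_s^2}{\pi_i}I\\
&+\Big(\sum_{j\in N_i^\varphi}\frac1{\nu_{ij}}
+\sum_{j\in S_i^\varphi}\frac1{\mu_{ij}}
+\sum_{k\in N_0^\varphi}\frac1{\mu_{0k}}\Big)B_2B_2'.
\end{align*}
The design conditions are
\begin{equation}\label{LMI}
\Pi_i=\begin{bmatrix}
Z_i&Y_sF_1'&Y_sF_2'&\cdots\\
F_1Y_s&-\tau_1^{-1}I&0&\cdots\\
F_2Y_s&0&-\tau_2^{-1}I&\\
\vdots&\vdots&&\ddots
\end{bmatrix}\le0,\qquad i=1,\ldots,N,
\end{equation}
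where the pairs $(F_l,\tau_l)$ for node $i$ are listed below. The last column
of the table will be used in the proof of Lemma~\ref{half}.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c||c}
\text{block present}&F_l&\tau_l&w_l\\ \hline
\text{always}&\bar Q^{1/2}&1&\bar Q^{1/2}e_i\\
\text{always}&I&\pi_i&D'z_i\\
\text{for each }j\in N_i^\varphi&C_{ij}&\nu_{ij}&-\Delta_{ij}'b_i\\
\text{for each follower $j$ with }i\in S_j^\varphi
 &C_{ji}&\mu_{ji}&\Delta_{ji}'b_j\\
\text{if }i\in N_0^\varphi&C_{0i}&N\mu_{0i}&-\Delta_{0i}'\bar b
\end{array}
\]

\begin{remark}
Up to the order of the blocks, these are the matrices of all four cases in
\cite[Section~3.1]{CU}, where $\Pi_i<0$ is required. In Case~2 there, three
diagonal blocks are printed without their minus signs. We have restored the
signs, since that case would otherwise be infeasible.
\end{remark}

\begin{lemma}\label{half}
Let \eqref{LMI} hold. Fix an uncertainty in $\Xi$ and a time $t$ with
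$\|A(\rho(t))-A(\rho_s)\|\le\beta_s$. Then, for any $z,e\in\Re^{nN}$, the point
$y=(I_N\otimes Y_s)z$ satisfies
\begin{equation}\label{halfspace}
2\sum_i\big(z_i'f_i(t,y)+e_i'\bar Qy_i\big)\le W,\qquad
W:=\sum_i\big(z_i'B_1R^{-1}B_1'z_i+e_i'\bar Qe_i\big).
\end{equation}
\end{lemma}

\emph{Proof: }
Put $D=A(\rho(t))-A(\rho_s)$, $b_i=B_2'z_i$ and $\bar b=\sum_ib_i$. Evaluating
$\Pi_i$ on the vector $(z_i,w_1,w_2,\ldots)$ from the table gives
\[
z_i'Z_iz_i+\sum_l\big(2w_l'F_ly_i-\tau_l^{-1}\|w_l\|^2\big)\le0 .
\]
Sum over $i$, exchanging the names of $i$ and $j$ in the terms from the fourth
row of the table. The terms containing $y$ are twice
\[
\sum_i\Big(e_i'\bar Qy_i+z_i'(A(\rho_s)+D)y_i
-\sum_{j\in N_i^\varphi}b_i'\Delta_{ij}C_{ij}y_i
+\sum_{j\in S_i^\varphi}b_i'\Delta_{ij}C_{ij}y_j\Big)
-\sum_{k\in N_0^\varphi}\bar b'\Delta_{0k}C_{0k}y_k .
\]
By \eqref{f}, they form the left side of \eqref{halfspace}. The other terms are
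\begin{align*}
-W&+\sum_i\frac{\beta_s^2\|z_i\|^2-\|D'z_i\|^2}{\pi_i}
+\sum_i\sum_{j\in N_i^\varphi}
 \frac{\|b_i\|^2-\|\Delta_{ij}'b_i\|^2}{\nu_{ij}}\\
&+\sum_i\sum_{j\in S_i^\varphi}
 \frac{\|b_i\|^2-\|\Delta_{ij}'b_i\|^2}{\mu_{ij}}
+\sum_{k\in N_0^\varphi}
 \frac{N\sum_i\|b_i\|^2-\|\Delta_{0k}'\bar b\|^2}{N\mu_{0k}} .
\end{align*}
Every fraction is nonnegative, because $\|D'\|\le\beta_s$,
$\|\Delta_{ij}'\|\le1$ and $\|\bar b\|^2\le N\sum_i\|b_i\|^2$. Dropping the
fractions leaves \eqref{halfspace}.
\hfill$\Box$

\subsection{Performance of the continuous protocol schedule}

Suppose \eqref{LMI} has been solved at design points $\rho_1,\ldots,\rho_M$. By
a \emph{schedule} we mean a continuous function $\rho\mapsto Y_\rho$ on $\Gamma$,
affine between finitely many corner points, such that
\begin{equation}\label{conv}
Y_\rho\in\operatorname{conv}\{Y_s:\ \|A(\rho)-A(\rho_s)\|\le\beta_s\}
\qquad\text{for every }\rho\in\Gamma .
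\end{equation}
In particular, $Y_\rho>0$.

The interpolation of \cite{CU} is a schedule. There, $\Gamma$ is divided into
intervals $[\rho_s,\rho_{s+1}]$, each with corner points
$\rho_s<\underline\rho_{s+1}<\bar\rho_s<\rho_{s+1}$, and
\begin{equation}\label{interp}
Y_\rho=\gamma Y_s+(1-\gamma)Y_{s+1},\qquad
\gamma=\min\Big\{1,\max\Big\{0,
\frac{\bar\rho_s-\rho}{\bar\rho_s-\underline\rho_{s+1}}\Big\}\Big\}.
\end{equation}
The norm condition in \eqref{conv} is assumed for the index $s$ on
$[\rho_s,\bar\rho_s)$, and for the index $s+1$ on
$[\underline\rho_{s+1},\rho_{s+1}]$. Thus it holds for each matrix that has a
positive coefficient in \eqref{interp}.

For a schedule with corner set $\Gamma_0$, define
\[
\varrho=\sup_{\rho\in\Gamma\setminus\Gamma_0}
\Big\|\frac{dY_\rho^{-1}}{d\rho}\Big\|,\qquad
\eta=\min_{\rho\in\Gamma}
\lambda_{\min}\big(Y_\rho^{-1}B_1R^{-1}B_1'Y_\rho^{-1}+\bar Q\big).
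\]
With the weights $\vartheta=H^{-1}\mathbf 1$ and the schedule \eqref{interp},
the next statement is \cite[Theorem~2]{CU}, with its premise $\sigma>0$ written
out.

\begin{theorem}\label{main}
Let the weights $\vartheta_i>0$ give $\sigma>0$, let \eqref{LMI} hold at every
design point, and let $Y_\rho$ be a schedule. Suppose that $\rho(\cdot)$ is
locally absolutely continuous and that, for some $q\in[0,1)$,
\begin{equation}\label{rate}
\varrho\,|\dot\rho(t)|\le q\eta\qquad\text{for almost all }t\ge0 .
\end{equation}
Then the gains
\begin{equation}\label{gain}
K_i(\rho)=-(\vartheta_i\sigma)^{-1}R^{-1}B_1'Y_\rho^{-1}
\end{equation}
solve Problem~\ref{prob}, and
\begin{equation}\label{bound}
\sup_\Xi\mathcal J(u)\le\frac{\hat\lambda}{(1-q)\sigma^2}
\sum_ie_i(0)'Y_{\rho(0)}^{-1}e_i(0).
\end{equation}
\end{theorem}

\emph{Proof: }
Fix an uncertainty in $\Xi$. Along the closed loop trajectory, put
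\[
P=Y_{\rho(t)}^{-1},\qquad z_i=Pe_i,\qquad v_i=R^{-1/2}B_1'z_i,\qquad
V=\sum_ie_i'Pe_i .
\]
The quantity $W$ in \eqref{halfspace} is then
$W=\|v\|^2+\sum_ie_i'\bar Qe_i\ge\eta\|e\|^2$.

For fixed $t,z,e$, the inequality \eqref{halfspace} is linear in $y$ and does
not involve $s$. By Lemma~\ref{half} and \eqref{conv}, it holds at the convex
combination $y=(I_N\otimes Y_{\rho(t)})z=e$. That is,
\begin{equation}\label{drift}
2\sum_iz_i'f_i(t,e)\le\|v\|^2-\sum_ie_i'\bar Qe_i=2\|v\|^2-W .
\end{equation}

By \eqref{protocol} and \eqref{gain},
$(I_N\otimes R^{1/2})u=\sigma^{-1}(\Theta^{-1}H\otimes I_p)v$. Since
$\sigma>0$, the definitions \eqref{sigma} give
\begin{equation}\label{control}
\sum_iz_i'B_1u_i=\sigma^{-1}v'(\Theta^{-1}H\otimes I_p)v\ge\|v\|^2,\qquad
\sum_iu_i'Ru_i\le\frac{\hat\lambda}{\sigma^2}\|v\|^2 .
\end{equation}

The map $\rho\mapsto Y_\rho^{-1}$ is continuous and piecewise $C^1$, so it is
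$\varrho$-Lipschitz. By \eqref{rate}, $P$ is $q\eta$-Lipschitz in $t$. Hence $V$
is locally absolutely continuous, and $\|\dot P\|\le q\eta$ almost everywhere.
From \eqref{error}, \eqref{drift} and \eqref{control}, for almost all $t$,
\[
\dot V=2\sum_iz_i'f_i(t,e)-2\sum_iz_i'B_1u_i+\sum_ie_i'\dot Pe_i
\le-W+q\eta\|e\|^2\le-(1-q)W .
\]
Finally, use $Q=(\hat\lambda/\sigma^2)\bar Q$, the second estimate in
\eqref{control}, and $V\ge0$. For every $T>0$,
\[
\int_0^T\sum_i\big(e_i'Qe_i+u_i'Ru_i\big)dt
\le\frac{\hat\lambda}{\sigma^2}\int_0^TW\,dt
\le\frac{\hat\lambda}{(1-q)\sigma^2}V(0).
\]
The right side depends neither on $T$ nor on the uncertainty, which proves
\eqref{bound}.
\hfill$\Box$

\begin{remark}
The multipliers disappear in Lemma~\ref{half}, before any interpolation takes
place. This is why no LMI has to be constructed between the design points.
Also, $P$ is differentiated directly as a function of time. This makes
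smoothing unnecessary, and removes the assumption in \cite{CU} that
$\{t:\rho(t)\in\Gamma_0\}$ has measure zero.
\end{remark}

\subsection{Choice of the weights}\label{sec:weights}

The proof above is complete as it stands. To show that its hypothesis
$\sigma>0$ excludes none of the graphs considered in \cite{CU}, we recall a
classical property of nonsingular $M$-matrices; see \cite[Chapter~6]{BP} and,
for multi-agent systems, \cite{ZLQL}.

\begin{lemma}\label{weights}
Under Assumption~\ref{tree}, $H$ is invertible, and $a=H^{-1}\mathbf 1$ and
$c=(H')^{-1}\mathbf 1$ have positive entries. The weights
$\vartheta_i=a_i/c_i$ give $\sigma>0$.
\end{lemma}

\emph{Proof: }
Vector inequalities are meant entrywise. Suppose that $Hy\ge0$ and
$\min_iy_i<0$. At a minimizing index $i$, all terms in \eqref{H} are
nonpositive, so they vanish. Thus $g_i=0$, and every $j\in S_i^c$ is also a
minimizer. Following the tree back to its pinned root gives a contradiction.
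Hence $Hy\ge0$ implies $y\ge0$. It follows that $H$ is invertible and $H^{-1}$
has nonnegative entries. As $H^{-1}$ has no zero row or column, $a,c>0$.

The symmetric matrix $\Sigma=\Theta^{-1}H+H'\Theta^{-1}$ has nonpositive
off-diagonal entries, and $\Sigma a=\Theta^{-1}\mathbf 1+\mathbf 1>0$. Therefore
$\diag\{a\}\,\Sigma\,\diag\{a\}$ is strictly diagonally dominant with positive
diagonal, and $\Sigma$ is positive definite.
\hfill$\Box$

\section{Example}\label{sec:example}

This example shows that, for the weights $\vartheta=H^{-1}\mathbf 1$,
Assumption~\ref{tree} cannot replace the hypothesis $\sigma>0$. Let follower $1$
observe only the leader, and let followers $2,\ldots,N$ observe only
follower~$1$. Then Assumption~\ref{tree} holds, $\vartheta=(1,2,\ldots,2)'$, and
\[
\tfrac12(\Theta^{-1}H+H'\Theta^{-1})=
\begin{bmatrix}1&-\frac14\mathbf 1'\\[2pt]
-\frac14\mathbf 1&\frac12I_{N-1}\end{bmatrix}.
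\]
For $N\ge3$, the eigenvalues are $1/2$ and $(3\pm\sqrt N)/4$, so
$\sigma=(3-\sqrt N)/4$. For $N=9$, the gains \eqref{gain} are undefined.

Now take $N=16$, so that $\sigma=-1/4$. Consider uncoupled scalar agents with
$A\equiv0$ and $B_1=Q=R=1$. The first row of $\Theta^{-1}H$ has norm one, so
$\hat\lambda\ge1$ and $\bar Q<1$. With $\beta_s=1/2$ and $\pi_i=1$, the strict
inequality $\Pi_i<0$ is equivalent to
\[
-\tfrac34+(1+\bar Q)Y_s^2<0 .
\]
On $\Gamma=[0,1]$, we may therefore take $Y_s=1/2$ at the design point $0$ and
$Y_s=1/4$ at the design point $1$, and interpolate by \eqref{interp}. For
$\rho(t)\equiv0$, every hypothesis listed in \cite[Theorem~2]{CU} holds.
However, \eqref{gain} gives $u_1=-8e_1$, so $\dot e_1=8e_1$. The cost is
infinite whenever $e_1(0)\ne0$.

On the same graph, Lemma~\ref{weights} gives $\vartheta=(1/N,2,\ldots,2)'$,
for which $\sigma>0$. These weights can be used in Theorem~\ref{main}, with
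$\sigma$, $\hat\lambda$ and $\bar Q$ computed from them.

\section{Conclusions}\label{sec:conclusions}

When $\sigma>0$, the tracking bound of Cheng and Ugrinovskii follows from their
LMIs and rate condition by one substitution, one convex combination and one
integration. The same argument covers nonstrict LMIs, every schedule satisfying
\eqref{conv}, and parameter trajectories that rest at corner points. The
hypothesis $\sigma>0$ cannot be omitted, but under the spanning tree assumption
it can always be met by a suitable choice of weights.

\begin{thebibliography}{99}

\bibitem{SR}
D. J. Stilwell and W. J. Rugh. Interpolation of observer state feedback
controllers for gain scheduling. \emph{IEEE Transactions on Automatic Control}
1999; \textbf{44}(6):1225--1229.

\bibitem{YUP}
M. Yoon, V. Ugrinovskii, and M. Pszczel. Gain-scheduling of minimax optimal
state-feedback controllers for uncertain LPV systems. \emph{IEEE Transactions
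on Automatic Control} 2007; \textbf{52}(2):311--317.

\bibitem{U}
V. Ugrinovskii. Gain-scheduled synchronization of parameter varying systems via
relative $H_\infty$ consensus with application to synchronization of uncertain
bilinear systems. \emph{Automatica} 2014; \textbf{50}(11):2880--2887.
arXiv:1406.5622.

\bibitem{CUW}
Y. Cheng, V. Ugrinovskii, and G. Wen. Guaranteed cost tracking for uncertain
coupled multi-agent systems using consensus over a directed graph.
\emph{Australian Control Conference}, Perth, 2013. arXiv:1309.0365.

\bibitem{CU}
Y. Cheng and V. Ugrinovskii. Gain-scheduled leader-follower tracking control
for interconnected parameter varying systems. \emph{International Journal of
Robust and Nonlinear Control}. Cited in the version arXiv:1501.06032, 2015.

\bibitem{BEFB}
S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

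\bibitem{GTHL}
R. Goebel, A. R. Teel, T. Hu, and Z. Lin. Dissipativity for dual linear
differential inclusions through conjugate storage functions. \emph{IEEE
Conference on Decision and Control}, 2004.

\bibitem{LH}
S. Lim and J. P. How. Analysis of linear parameter-varying systems using a
non-smooth dissipative systems framework. \emph{International Journal of Robust
and Nonlinear Control} 2002; \textbf{12}:1067--1092.

\bibitem{XJ}
Y. Xu and F. Jabbari. GriD-LMIA: A gridding-based assembler for solving
differentiable parameter-dependent linear matrix inequalities.
arXiv:2608.03175, 2026.

\bibitem{ZLQ}
H. Zhang, F. L. Lewis, and Z. Qu. Lyapunov, adaptive, and optimal design
techniques for cooperative systems on directed communication graphs.
\emph{IEEE Transactions on Industrial Electronics} 2012;
\textbf{59}(7):3026--3041.

\bibitem{ZLQL}
H. Zhang, Z. Li, Z. Qu, and F. L. Lewis. On constructing Lyapunov functions for
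multi-agent systems. \emph{Automatica} 2015; \textbf{58}:39--42.

\bibitem{BP}
A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical
Sciences}. SIAM, 1994.

\end{thebibliography}
\end{document}
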